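\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Msg}{\mathbf{Msg}}
\newcommand{\N}{\mathcal{N}}

\title{Decoding errors and lost games in entanglement-assisted\\
one-shot classical communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the task of sending a message through one use of a noisy classical
channel with the help of entanglement. For $k$-regular output-uniform channels,
Yadavalli and Kunjwal, Quantum 6, 839 (2022), proved that a quantum strategy
gives an advantage in this task if and only if it gives one in an associated
nonlocal game, and that it is perfect in one if and only if it is perfect in
the other. We give a simpler proof of their theorem by comparing failures
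instead of successes. The two tasks fail on the same transcripts, and the
probabilities of these transcripts differ by one fixed factor, so no sum has to
be evaluated. The same argument covers every finite channel if the referee may
use nonuniform questions and a private coin.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec1}

Shared entanglement cannot carry a message, but it can make a noisy classical
channel more reliable. Cubitt {\em et al.}~\cite{CLM10} showed that it can
increase the number of messages sent without error in one use of a channel.
Prevedel {\em et al.}~\cite{PLM11} showed that it can increase the probability
of sending a single bit correctly. Both effects are tied to nonlocal games. In
particular, Proposition~3 of Ref.~\cite{CLM10} attaches to each channel a game
whose perfect strategies are the zero-error codes.

Yadavalli and Kunjwal \cite{YK22} extended this connection to imperfect
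strategies. Their Theorem~1 concerns channels that send each input to one of
$k$ possible outputs, uniformly at random. It says that a state and
measurements beat every classical code exactly when they beat every classical
strategy for the game. Their proof, the only one of the full statement that we
know of, is an elementary calculation. It splits the winning probability into
two sums and evaluates one of them using no-signalling and a count of outputs.

There is related work on general channels. Barman and Fawzi
\cite[footnote~4]{BF18} remark that channel coding is a game up to
normalization, with real-valued payoffs. Rout {\em et al.}~\cite{RCBH25} read
the payoff of an assisted communication task as a Bell functional, and Ara\'ujo
{\em et al.}~\cite{AHQ20} give a procedure that turns any Bell functional into
a game with a randomized referee. The idea behind our argument is also an old
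one: guess the communicated symbol and discard the rounds in which the guess
does not fit. It appears in work on the detection loophole
\cite{Massar02,BHMR03}, and for a noisy channel it amounts to rejection
sampling \cite{vN51}.

This paper makes two contributions:
\begin{itemize}
\item We prove Theorem~1 of Ref.~\cite{YK22} in full, directly from the
definitions, by matching lost rounds with decoding errors one at a time. The
resulting identity is equivalent to the affine relation found in
Ref.~\cite{YK22}. Our contribution is the simpler derivation.
\item We show that the same proof gives an explicit game for every finite
channel and every prior on messages, provided the referee may use nonuniform
questions and a private coin. Ref.~\cite{YK22} asked for a construction of this
generality. The existence of such a game can also be deduced by combining
Refs.~\cite{RCBH25,AHQ20}, and we do not claim it as new.
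\end{itemize}

Section~\ref{sec2} fixes notation and Section~\ref{sec3} defines the two tasks.
Section~\ref{sec4} contains the theorem and its proof. Section~\ref{sec5}
treats arbitrary channels, Section~\ref{sec6} gives an example, and
Section~\ref{sec7} closes with open questions.

\section{Preliminaries}\label{sec2}

\subsection{Classical channels}

A channel $\N$ has a finite input set $X$, a finite output set $Y$, and
transition probabilities $\N(y|x)$. Let $Y_x\equiv\{y\in Y:\N(y|x)>0\}$ be the
set of outputs that can follow the input $x$. In the terminology of
Ref.~\cite{YK22}, $\N$ is {\em $k$-regular} if $|Y_x|=k$ for every $x$, and
{\em output-uniform} if $\N(\cdot|x)$ is uniform on $Y_x$ for every $x$. A
channel with both properties has $\N(y|x)=1/k$ whenever $y\in Y_x$.

\subsection{Strategies}

Let $\Msg$ be a finite set of messages with prior $p(m)$. In both tasks below,
Alice receives $m\in\Msg$ and produces $x\in X$, while Bob receives $y\in Y$
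and produces $m'\in\Msg$.

A {\em quantum strategy} consists of a state $\rho_{AB}$, POVMs
$\{E^{(m)}_x\}_{x}$ for Alice, and POVMs $\{F^{(y)}_{m'}\}_{m'}$ for Bob. A
{\em classical strategy} consists of a shared random variable $c$ and local
response functions. Their statistics are, respectively,
\[
p(x,m'|m,y)=\Tr\big[\rho_{AB}\,(E^{(m)}_x\otimes F^{(y)}_{m'})\big]
\quad\text{and}\quad
p(x,m'|m,y)=\sum_c p(c)\,p(x|m,c)\,p(m'|y,c).
\]
The classical statistics form the Bell-local polytope. For either kind of
strategy, Alice's marginal does not depend on $y$, so that
$p(x,m'|m,y)=p(x|m)\,p(m'|y,m,x)$.

\section{The communication protocol and the nonlocal game}\label{sec3}

We call the tuple $(m,x,y,m')$ the {\em transcript} of a round.

\subsection{One-shot success probability}

In the protocol, Alice obtains $x$ from her message $m$ and feeds it into $\N$.
Bob receives the output $y$ and returns his guess $m'$. A transcript therefore
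has probability $p(m)\,p(x|m)\,\N(y|x)\,p(m'|y,m,x)$, that is,
\begin{equation}\label{comm}
P_{\rm comm}(m,x,y,m')=p(m)\;\N(y|x)\;p(x,m'|m,y).
\end{equation}
The protocol fails if $m'\neq m$. We write $S$ for its success probability and
$S^{\max}_{\rm Cl}$ for the maximum of $S$ over classical strategies.

\subsection{Winning probability}

In the game \cite{CLM10,YK22}, there is no channel. A referee draws $m$ from
the prior and, independently, draws $y$ uniformly from $Y$. A transcript has
probability
\begin{equation}\label{game}
P_{\rm game}(m,x,y,m')=p(m)\;\frac{1}{|Y|}\;p(x,m'|m,y).
\end{equation}
The players win if $y\notin Y_x$ or $m'=m$. We write $S_{\rm Bell}$ for the
winning probability and $S^{\max}_{\rm local}$ for its maximum over classical
strategies.

\section{Decoding errors vis-\`a-vis lost games}\label{sec4}

Theorem~1 of Ref.~\cite{YK22} is the following statement with a uniform
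prior.\footnote{In Ref.~\cite{YK22}, Alice's outcomes for the message $m$ lie
in a prescribed subset $X^{(m)}\subseteq X$. This is the special case
$E^{(m)}_x=0$ for $x\notin X^{(m)}$. The proof is unchanged if the classical
strategies in both tasks are restricted in the same way.}

\begin{theorem}[Yadavalli and Kunjwal]\label{main}
Let $\N$ be a $k$-regular output-uniform channel. For every quantum strategy,
the following are equivalent:
\begin{enumerate}
\item It gives an advantage in the communication task, i.e.,
$S>S^{\max}_{\rm Cl}$.
\item It gives an advantage in the nonlocal game, i.e.,
$S_{\rm Bell}>S^{\max}_{\rm local}$.
\end{enumerate}
Moreover, $S=1$ if and only if $S_{\rm Bell}=1$.
\end{theorem}

\begin{proof}
The game is lost exactly when $y\in Y_x$ and $m'\neq m$. The protocol fails on
these same transcripts, since the channel never outputs $y\notin Y_x$. On each
of them, Eqs.~\eqref{comm} and \eqref{game} differ only in the middle factor,
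which is $1/k$ in one and $1/|Y|$ in the other. Hence every strategy, classical
or quantum, satisfies
\begin{equation}\label{loss}
1-S_{\rm Bell}=\frac{k}{|Y|}\,(1-S).
\end{equation}
The two tasks thus rank all strategies in the same order, which gives
$1\Leftrightarrow2$, and they have the same perfect strategies.
\end{proof}

The proof in Appendix~B of Ref.~\cite{YK22} works with the winning transcripts.
These are of two kinds: correct guesses with $y\in Y_x$, and automatic wins
with $y\notin Y_x$. The second kind has no counterpart in the protocol, so its
total probability must be computed and shown to be independent of the strategy.
That is done there by marginalizing over Bob's answer, applying no-signalling,
counting the outputs outside $Y_x$, and summing over $x$ and $m$. The losing
transcripts are of one kind only, so this whole calculation drops out.
No-signalling is still what makes Eq.~\eqref{comm} a probability distribution,
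but the proof makes no further use of it.

\section{General classical channels}\label{sec5}

The proof above used the hypotheses on $\N$ for a single purpose: the
probability that the referee asks $y$ and then holds the players to $m'=m$ was
a fixed multiple of $\N(y|x)$. A referee with a coin can arrange this for any
channel. Define
\[
n(y)\equiv\max_{x}\N(y|x),\qquad C\equiv\sum_{y}n(y).
\]
In the {\em weighted game}, the referee draws $m$ from the prior and,
independently, draws $y$ with probability $n(y)/C$. After receiving the
answers, the referee {\em tests} the round with probability $\N(y|x)/n(y)$. The
players lose if the round is tested and $m'\neq m$, and they win otherwise.

\begin{proposition}\label{general}
For every finite channel, every prior, and every classical or quantum strategy,
the winning probability in the weighted game satisfies
\[
1-S_{\rm Bell}=\frac{1}{C}\,(1-S).
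\]
Consequently, both equivalences of Theorem~\ref{main} hold for this game.
\end{proposition}

\begin{proof}
If $n(y)=0$, then $y$ occurs in neither task. Otherwise, the probability that
the transcript $(m,x,y,m')$ occurs and is tested equals
\[
p(m)\;\frac{n(y)}{C}\;p(x,m'|m,y)\;\frac{\N(y|x)}{n(y)}
=\frac{1}{C}\,P_{\rm comm}(m,x,y,m').
\]
Sum over the transcripts with $m'\neq m$ and conclude as in
Theorem~\ref{main}.
\end{proof}

The coin is unnecessary if $\N(y|x)\in\{0,n(y)\}$ for all $x,y$. Such channels
are called {\em singular} \cite{AW13}. They include the $k$-regular
output-uniform channels, and also channels outside that family, such as the
binary erasure channel with erasure probability $1/3$. For a $k$-regular
output-uniform channel in which every output can occur, $n(y)=1/k$ and
$C=|Y|/k$, and we recover the game of Section~\ref{sec3}.

When there are at least two messages, the weighted game is also what the
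normalization in Theorem~2 of Ref.~\cite{AHQ20} produces from the negative of
the error probability, viewed as a Bell functional. The constant $C$ has
appeared before as well: $\lceil C\rceil$ is the size of the smallest noiseless
channel that simulates $\N$ with nonsignalling assistance \cite{CLM10}. Neither
fact is used in our proofs.

\section{Communicating a single bit: the Prevedel {\em et al.}~channel}
\label{sec6}

The channel of Ref.~\cite{PLM11} has four inputs, and its six outputs are the
unordered pairs of distinct inputs. On input $x$, it returns one of the three
pairs containing $x$, uniformly at random. For a uniformly random bit,
$S^{\max}_{\rm Cl}=5/6$, while a two-qubit strategy achieves $S=(4+\sqrt2)/6$
\cite{PLM11}.

Here $k/|Y|=1/2$, so Eq.~\eqref{loss} says that the game is lost half as often
as the protocol fails. Thus $S^{\max}_{\rm local}=11/12$, and the same
two-qubit strategy wins with probability $(10+\sqrt2)/12$. These values agree
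with Appendix~D of Ref.~\cite{YK22}. In Appendix~\ref{noisy}, we use a noisier
version of this channel to show that output-uniformity cannot be dropped from
Theorem~\ref{main} unless the game is changed.

\section{Discussion and outlook}\label{sec7}

The game of Theorem~\ref{main} samples the channel output by rejection.
Conditioned on $y\in Y_x$, a round of the game is a run of the protocol, and no
other round can be lost. This explains the correspondence and indicates how to
extend it. We have not addressed the results of Ref.~\cite{YK22} on
preparation contextuality and context-independent guessing, which are separate
from this theorem. Our argument also leaves two questions unanswered:
\begin{enumerate}
\item The referee in Proposition~\ref{general} needs a coin for nonsingular
channels. Does every channel admit a game with a deterministic winning
condition for which both equivalences of Theorem~\ref{main} hold?
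\item Which channels admit a quantum advantage? Proposition~\ref{general} shows
that the gap between the quantum and classical values of the weighted game is
$1/C$ times the gap for communication, but it does not say when either gap is
nonzero.
\end{enumerate}

\appendix

\section{Output-uniformity cannot be dropped from Theorem~\ref{main}}
\label{noisy}

Let $\N$ be the channel of Section~\ref{sec6} and let the message be a
uniformly random bit. For $0<\epsilon<1$, define
\[
\N_\epsilon(y|x)\equiv(1-\epsilon)\,\N(y|x)+\frac{\epsilon}{6}.
\]
This channel is $6$-regular but not output-uniform.

For any classical or quantum strategy, Bob's marginal does not depend on $m$.
So if $y$ is drawn independently of $m$ and $x$, his guess is correct with
probability $1/2$. A strategy with success probability $S$ over $\N$ therefore
has success probability $(1-\epsilon)S+\epsilon/2$ over $\N_\epsilon$, and the
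two-qubit strategy of Ref.~\cite{PLM11} keeps its advantage.

On the other hand, $\N_\epsilon$ has $Y_x=Y$ for all $x$, so the game of
Section~\ref{sec3} is won exactly when $m'=m$. By the same observation, every
strategy wins it with probability $1/2$, and none has an advantage.

The weighted game restores the equivalence. It has $C=2-\epsilon$ and uniformly
random questions. A round is always tested if $x$ belongs to the pair $y$, and
is tested with probability $\epsilon/(2-\epsilon)$ otherwise.

\end{document}
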